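\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\allowdisplaybreaks

\title{The Price of Linearity in Private Information Retrieval With Arbitrary Privacy Requirements}
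\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We ask how much rate is lost by using only linear schemes in private information retrieval (PIR) with arbitrary privacy requirements. In this model, due to Nomeir, Meel and Ulukus, each server has its own set of message indices that it must be unable to tell apart. We find the exponent of the worst-case loss for single-round, zero-error retrieval from non-colluding servers with uncoded storage. Suppose that there are $K$ messages, each stored on at most $\rho$ servers, with $\rho\geq2$ fixed. Then the largest ratio of the capacity to the linear capacity, over all storage and privacy patterns, is $K^{\frac{\rho-1}{2\rho-1}+o(1)}$. Here, the linear capacity is optimized over all finite fields and all subpacketizations. The largest ratio is $K^{1/3+o(1)}$ on simple graphs, and $K^{1/2+o(1)}$ when replication is unrestricted. For the upper bound, we replace an arbitrary scheme by a combination of three elementary linear schemes. For the lower bound, we use the privacy sets to make certain servers act as index coding transmitters. The exponent $1/3$ is already reached on trees for which, with equal message lengths, linear schemes are optimal up to a constant factor under both local privacy and full privacy. On these trees, the polynomial loss is therefore created by the intermediate privacy pattern.
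\end{abstract}

\section{Introduction and Motivation}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding its index from each of them. The capacity, which is the best ratio of message length to download, is known when every server stores every message \cite{sunjafar}. Graph PIR (GPIR) \cite{raviv,banawan,sadeh} places each message on only some of the servers, but still hides the index from all of them. Local PIR (LPIR) \cite{lpir} hides it only from the servers that hold the desired message. Nomeir, Meel and Ulukus \cite{nmu} join these two models by giving each server an arbitrary \emph{privacy set} that contains the indices it stores. They prove general bounds, and obtain exact capacities for several privacy patterns on paths and cycles.

The explicit schemes in \cite{nmu} download sums of message symbols, and in several cases they meet a converse that is valid for all schemes. This is typical of the area: Ge et al.\ \cite{ge} note that the known graph-based schemes are all linear. However, the privacy pattern is a new and very rich parameter, and there is no reason why experience from its two extreme values should carry over. We therefore ask: \emph{by how much can a privacy pattern make linear schemes fall short of the capacity?}

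Non-linear codes are known to help in PIR when the storage is also being designed \cite{multiround,tiansunchen}. They also help in network coding \cite{dfz} and in index coding \cite{bbjk}. For index coding with $t$ receivers, Lubetzky and Stav \cite{ls} obtain a gap of $t^{1-o(1)}$ against scalar linear codes over a prescribed field, and of $t^{1/2-o(1)}$ against scalar linear codes over all fields at once. Blasiak, Kleinberg and Lubetzky \cite{bkl} obtain a polynomial gap against vector linear codes. Index coding is linked to PIR in \cite{kadhe}, where the user holds side information in advance. In the model of \cite{nmu}, the user holds none. Each symbol of side information has to be downloaded and paid for, much as in locally decodable index coding \cite{ldic}, and the servers that supply it can be used for private retrieval as well. We are not aware of a published separation between linear and non-linear rates in this model, or of a non-trivial limit on such a separation.

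We determine the exponent of the worst-case ratio between the capacity and the linear capacity, for single-round, zero-error schemes. If each message is stored on at most $\rho$ servers, with $\rho\geq2$ fixed, the exponent is $\frac{\rho-1}{2\rho-1}$. Thus, it takes the values $\frac13,\frac25,\frac37,\ldots$, and it is $\frac12$ when replication is unrestricted. The upper bound holds over every finite field, and $K$ can be replaced in it by the size of the largest privacy set. Its main step reveals the storage of a random set of servers, which isolates the messages that a given scheme retrieves cheaply, and then covers these messages by one- and two-server schemes. The lower bound is an explicit system in which a scheme with one-bit messages beats all vector linear schemes over all finite fields. It builds on the graphs of \cite{fw,alon,ls} and the nested codes of \cite{bkl}. For $\rho=2$, the storage graph is a tree.

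Section~\ref{sec_form} fixes the model, and Section~\ref{sec_ex} shows on a small system how privacy sets lead to index coding. Section~\ref{sec_gen} states the main theorem and proves the upper bound. Section~\ref{sec_clu} constructs the matching systems, and Section~\ref{sec_conc} lists some open questions.

\emph{Notations:} We write $[a]=\{1,\ldots,a\}$. A set used as a subscript denotes a tuple for random variables and a union for sets, e.g., $W_{\cX}=(W_k)_{k\in\cX}$ and $\cI_{\cZ}=\cup_{n\in\cZ}\cI_n$. In a simple graph, $x\sim y$ means that $x$ and $y$ are adjacent; in particular, $x\not\sim x$.

\section{Problem Formulation}\label{sec_form}
\subsection{Preliminaries}

\begin{definition}[System]
A system has $N$ servers and $K$ messages. Server $n$ stores the messages indexed by a non-empty set $\cI_n$, and has a privacy set $\cP_n$ with $\cI_n\subseteq\cP_n\subseteq[K]$. Message $k$ is stored on the non-empty set of servers $\cR_k=\{n:k\in\cI_n\}$. The replication of the system is $\max_k|\cR_k|$.
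\end{definition}

The sets $\cR_k$ are the edges of the storage hypergraph. This is a simple graph if they are distinct and have size two.

\begin{definition}[Weight]
The weight of server $n$ is $w_n=|\cP_n|$. The largest weight is denoted by $P$, so that $P\leq K$.
\end{definition}

\begin{definition}[Index code \cite{bbjk}]
Let $\Gamma$ be a simple graph on $\cV$. An index code of length $b$ for $\Gamma$ is a map from $\{0,1\}^{\cV}$ to $\{0,1\}^b$ such that, for every $y\in\cV$, the input bit at $y$ is a function of the output and of the input bits at the neighbors of $y$.
\end{definition}

\subsection{Problem Statement}
We use the model of \cite{nmu}. The messages $W_1,\ldots,W_K$ are independent, and $W_k$ consists of $L_k\geq1$ independent uniform symbols from a finite alphabet. Entropies are measured in these symbols. When the desired index is $\theta=k$, the user sends a possibly null query $Q_n^{[k]}$ to server $n$. The collection $\cQ$ of all the queries is discrete and independent of the messages. The answer $A_n^{[k]}$ is obtained by applying a fixed function, which depends only on $n$, to $(Q_n^{[k]},W_{\cI_n})$. A scheme must satisfy
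\begin{align}
&\text{(privacy)} && Q_n^{[k]}\text{ has the same distribution for all }k\in\cP_n, && n\in[N],\label{privacy}\\
&\text{(decodability)} && H(W_k\,|\,A_{[N]}^{[k]},\cQ)=0, && k\in[K].\label{decode}
\end{align}
Its downloads and its rate are
\begin{align}
D_{k,n}=H(A_n^{[k]}|\cQ),\qquad D_k=\sum_{n}D_{k,n},\qquad T=\sum_kD_k,\qquad R=\frac{\sum_kL_k}{T}.
\end{align}
The capacity $C$ is the supremum of $R$. The choices $\cP_n=\cI_n$ and $\cP_n=[K]$ give LPIR and GPIR, respectively.

A scheme is \emph{linear over a finite field} $\F$ if its alphabet is $\F$ and, for every value of the query, each answer is a list of $\F$-linear forms in the stored symbols. The subpacketization and the query distribution are unrestricted. Let $C_{\F}$ be the supremum of the rates of these schemes, and let $\Clin=\sup_{\F}C_{\F}$.

\begin{definition}[Price of linearity]
$\Psi_\rho(K)$ is the supremum of $C/\Clin$ over all systems with $K$ messages and replication at most $\rho$. Without the restriction on replication, the supremum is denoted by $\Psi_\infty(K)$.
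\end{definition}

\begin{remark}
One may require $L_1=\cdots=L_K$, or let the scheme choose the lengths. Both conventions occur in \cite{nmu}. Theorems~\ref{thm_main}--\ref{thm_lower} hold under either one, as long as it is used for all the capacities involved.
\end{remark}

\begin{remark}
In \cite{nmu}, the download is measured by $H(A_n^{[k]})$. Another common measure is the expected answer length, where the length is determined by the query. Our results hold for these measures too. Both are at least $D_{k,n}$, so our converses apply. The schemes that we construct are all charged their expected answer length. This also bounds $H(A_n^{[k]})$ up to the entropy of the length, which becomes negligible when the same queries are reused on many sets of message symbols.
\end{remark}

\section{Motivating Example}\label{sec_ex}
\begin{example}[Stars with almost oblivious leaves]\label{ex}
Take $B$ disjoint stars with four leaves each, so that $K=4B$. In a given star, the center stores four messages $a,b,c,d$, and each leaf stores one of them. Call $a,b$ partners and $c,d$ partners. The privacy set of a center consists of its own four messages. The privacy set of a leaf consists of all $K$ messages except the partner of the one it stores. Table~\ref{tab_ex} gives a scheme of rate $\frac13$, in which the other stars are not contacted. It is private since a center receives the same query throughout its privacy set, and a leaf receives the null query throughout its privacy set.
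\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
desired message & center & leaf of $a$ & leaf of $b$ & leaf of $c$ & leaf of $d$\\ \hline
$a$ & $a+b,\ c+d$ & & $b$ & & \\ \hline
$b$ & $a+b,\ c+d$ & $a$ & & & \\ \hline
$c$ & $a+b,\ c+d$ & & & & $d$\\ \hline
$d$ & $a+b,\ c+d$ & & & $c$ & \\ \hline
\end{tabular}
\caption{Answers within one star in Example~\ref{ex}.}
\label{tab_ex}
\end{table}

A symbol requested privately from a center contributes $4$ to $T$, whereas a symbol requested privately from a leaf contributes $K-1$. For large $B$, a leaf is thus affordable only when $\theta$ lies outside its privacy set. The center then acts as an index coding transmitter, and the complements of the privacy sets specify the side information. However, the side information is not free, and raising the weights of the leaves requires more messages. These two costs limit how much of an index coding gap survives in PIR.

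\section{Results on General Graphs}\label{sec_gen}
Our main result is the following.

\begin{theorem}[Price of linearity]\label{thm_main}
For every fixed integer $\rho\geq2$, as $K\to\infty$,
\begin{align}
\Psi_\rho(K)=K^{\frac{\rho-1}{2\rho-1}+o(1)},\qquad\text{and}\qquad\Psi_\infty(K)=K^{\frac12+o(1)}.
\end{align}
If the storage is restricted to simple graphs, or further to trees, then the supremum of $C/\Clin$ is $K^{\frac13+o(1)}$.
\end{theorem}

\begin{Proof}
The upper bounds follow from Theorem~\ref{thm_upper} below, since $P\leq K$. The lower bounds for fixed $\rho$ and for trees follow from Theorem~\ref{thm_lower} in Section~\ref{sec_clu}. Finally, $\Psi_\infty\geq\Psi_\rho$ for every $\rho$, and $\frac{\rho-1}{2\rho-1}$ tends to $\frac12$.
\end{Proof}

\begin{theorem}[Upper bound for every storage and privacy pattern]\label{thm_upper}
For every system and every finite field $\F$,
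\begin{align}
C\leq5\sqrt{P}\;C_{\F}.\label{ub_any}
\end{align}
If the replication is at most $\rho$, where $\rho\geq2$, then also
\begin{align}
C\leq9\rho^3\,P^{\frac{\rho-1}{2\rho-1}}\;C_{\F}.\label{ub_rho}
\end{align}
\end{theorem}

\begin{remark}
The bounds involve neither $N$ nor $K$. Hence, a large gap requires a large privacy set, and a large database alone is not enough. With $\F=\F_2$, the guarantee is met by schemes that download only XORs of message bits.
\end{remark}

The proof uses four lemmas. The first collects what we need to know about an arbitrary scheme. Let $\cX,\cY\subseteq[K]$ and $Y=(W_{\cY},\cQ)$. Since the queries are independent of the messages, $I(W_{\cX};A_n^{[k]}|Y)$ is the expectation of a fixed function of $Q_n^{[k]}$. By \eqref{privacy}, it has the same value for all $k\in\cP_n$, and we write this value as $I(W_{\cX};A_n|Y)$. In particular, $D_{k,n}=I(W_{[K]};A_n^{[k]}|\cQ)$ has a common value $d_n$ for all $k\in\cP_n$. We drop the superscript only in expressions that contain a single answer.

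\begin{lemma}\label{lem_basic}
Every scheme satisfies
\begin{align}
T\geq\sum_nw_nd_n,\qquad D_k\geq L_k,\qquad\sum_{n\in\cR_k}d_n\geq L_k.\label{basic}
\end{align}
Moreover, let $Y=(W_{\cY},\cQ)$, and suppose that each index lies in at most $\mu$ of the sets $\cX_1,\ldots,\cX_m\subseteq[K]$. Then, for every server $n$,
\begin{align}
\sum_{i=1}^mI(W_{\cX_i};A_n|Y)\leq\mu\,d_n.\label{packing}
\end{align}
\end{lemma}

\begin{Proof}
The first inequality keeps only the terms $D_{k,n}$ with $k\in\cP_n$. The second follows from \eqref{decode}. For the third, condition on $\cQ$ and on all messages other than $W_k$. The answers from outside $\cR_k$ are then constant, so the answers from $\cR_k$ determine $W_k$.

Inequality \eqref{packing} is a form of Shearer's lemma \cite{shearer}. The messages are independent given $Y$, and hence
\begin{align}
I(W_{\cX_i};A_n|Y)=\sum_{j\in\cX_i}I(W_j;A_n|W_{\cX_i\cap[j-1]},Y)\leq\sum_{j\in\cX_i}I(W_j;A_n|W_{[j-1]},Y).
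\end{align}
Summing over $i$ gives at most $\mu I(W_{[K]};A_n|Y)\leq\mu d_n$.
\end{Proof}

Next, we describe three linear \emph{blocks} over $\F$. A block \emph{serves} a set $\cE$ of messages. It acts on one symbol $X_k$ of each message $k\in\cE$, and delivers $X_\theta$ whenever $\theta\in\cE$. Its \emph{cost} is the expected number of downloaded symbols, summed over all $\theta\in[K]$. Queries that are not specified are null.

\begin{enumerate}
\item \emph{Direct block.} Here $\cE=\{k\}$ with $k\in\cI_v$. Server $v$ returns $X_k$ whenever $\theta\in\cP_v$. The cost is $w_v$.

\item \emph{Pair block.} Here $\cE=\cI_u\cap\cI_v$ with $u\neq v$. Draw $\mathbf{q}$ uniformly from $\F^{\cE}$. Let $\mathbf{e}_\theta$ be the unit vector at $\theta$ if $\theta\in\cE$, and zero otherwise. Server $u$ receives $\mathbf{q}$ if $\theta\in\cP_u$, and server $v$ receives $\mathbf{q}+\mathbf{e}_\theta$ if $\theta\in\cP_v$. Each returns the inner product of its query with $(X_k)_{k\in\cE}$. Both queries are uniform, and the answers differ by $X_\theta$ when $\theta\in\cE$. The cost is $w_u+w_v$. This is the two-server scheme of \cite{chor}.

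\item \emph{Star block with $r$ colors.} Here $\cE\subseteq\cI_v$, and each $k\in\cE$ has a designated second server $u(k)\in\cR_k\setminus\{v\}$. These servers need not be distinct. Draw a uniform coloring $\chi:\cE\to[r]$ and an independent uniform color $j\in[r]$, and set $\cU=\chi^{-1}(j)$. Let $\chi'$ agree with $\chi$, except that $\chi'(\theta)=j$ if $\theta\in\cE$.

If $\theta\in\cP_v$, server $v$ receives $\chi'$ and returns the sum of the symbols in each of the $r$ color classes. If $\theta\in\cP_u\cup\cE$, a server $u\neq v$ is asked for the symbols $X_k$ with $k\in\cU$ and $u(k)=u$. For every $\theta$, the coloring $\chi'$ is uniform, and $\cU$ does not depend on $\theta$. Hence, \eqref{privacy} holds. When $\theta\in\cE$, the $j$th sum is $X_\theta+\sum_{k\in\cU\setminus\{\theta\}}X_k$, so the user recovers $X_\theta$. Since $|\cP_u\cup\cE|\leq2P$, the cost is at most $rw_v+2P|\cE|/r$. This block is a variant of the star graph schemes in \cite{sadeh,shanbhag} and of the partitioning idea in \cite{kadhe}.
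\end{enumerate}

For the rest of the section, fix an arbitrary scheme with parameters $L_k$, $D_{k,n}$, $d_n$ and $T$. A \emph{design} assigns non-negative real multiplicities to finitely many blocks, and its cost is the corresponding weighted sum of their costs. It \emph{covers} message $k$ if the blocks that serve $k$ have total multiplicity at least $L_k$.

\begin{lemma}\label{lem_design}
If a design of cost $T'$ covers every message, then $C_{\F}\geq\sum_kL_k/T'$. This rate is approached with message lengths proportional to $L_1,\ldots,L_K$.
\end{lemma}

\begin{Proof}
Let $\lambda$ be a positive integer, and give message $k$ the length $\lambda L_k$. Run $\lceil\lambda z\rceil$ copies of each block of multiplicity $z$, all with independent randomness. At least $\lambda L_k$ copies serve $k$. We can therefore assign symbols to copies in advance so that every symbol of $W_k$ is used. The query to server $n$ consists of independent components, each of which satisfies \eqref{privacy}, so it satisfies \eqref{privacy} as well. The total download is at most $\lambda T'+O(1)$, and we let $\lambda\to\infty$.
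\end{Proof}

\begin{lemma}\label{lem_star}
Let $r$ be a positive integer, and let $\cK$ be a set of messages that are each stored on at least two servers. Then some design covers all of $\cK$ with cost at most
\begin{align}
rT+\frac{2P}{r}\sum_{k\in\cK}L_k.
\end{align}
\end{lemma}

\begin{Proof}
By \eqref{basic}, we can write $L_k=\sum_{v\in\cR_k}x_{k,v}$ with $0\leq x_{k,v}\leq d_v$. For $y\in(0,d_v]$, let $\cE_v(y)=\{k\in\cK\cap\cI_v:x_{k,v}\geq y\}$. For each non-empty value $\cE$ of this function, take a star block with center $v$ and $r$ colors that serves $\cE$. Its multiplicity is the length of the interval $\{y:\cE_v(y)=\cE\}$. The blocks with center $v$ have total multiplicity at most $d_v$, and those among them that serve $k$ have total multiplicity $x_{k,v}$. Thus, $\cK$ is covered, and the cost is at most $r\sum_vw_vd_v+\frac{2P}{r}\sum_{k\in\cK}L_k$. Now apply \eqref{basic}.
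\end{Proof}

Lemma~\ref{lem_star} is efficient for the messages on which the given scheme already spends a large download. The next lemma handles the other messages, and is the only step of the upper bound that uses $\rho$.

\begin{lemma}[Messages with small download]\label{lem_cheap}
Suppose that the replication is at most $\rho$, and let $0<\eta\leq1$. Then some design of direct and pair blocks covers every message $k$ with $D_k\leq L_k/(4\eta)$, and has cost at most $8\rho^3\eta^{1-\rho}\,T$.
\end{lemma}

\begin{Proof}
We construct a design for each set $\cS\subseteq[N]$, and then average over $\cS$.

\emph{Step 1: Revealing the storage outside $\cS$.} Let $Y=(W_{\cY},\cQ)$ with $\cY=\cI_{[N]\setminus\cS}$. Call message $k$ \emph{good for} $\cS$ if
\begin{align}
\cR_k\subseteq\cS\qquad\text{and}\qquad\sum_{n\in\cS\setminus\cR_k}D_{k,n}\leq\frac{L_k}{2}.\label{good}
\end{align}
For a good $k$ and $\cZ\subseteq\cR_k$, put $f_k(\cZ)=I(W_k;A_{\cZ}^{[k]}|Y)$. The message $W_k$ is independent of $Y$, and the answers from outside $\cS$ are functions of $Y$. Therefore,
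\begin{align}
L_k=I(W_k;A_{\cS}^{[k]}|Y)\leq f_k(\cR_k)+\sum_{n\in\cS\setminus\cR_k}D_{k,n},
\end{align}
which gives $f_k(\cR_k)\geq L_k/2\geq|\cR_k|L_k/(2\rho)$. Among the non-empty sets $\cZ\subseteq\cR_k$ with $f_k(\cZ)\geq|\cZ|L_k/(2\rho)$, choose one that is minimal under inclusion. Let $v$ be a server of largest weight in this set, and call it the \emph{owner} of $k$. Let $\cZ_k$ consist of the remaining servers of the set. By minimality, or by $f_k(\emptyset)=0$ if $\cZ_k$ is empty,
\begin{align}
I(W_k;A_v^{[k]}|A_{\cZ_k}^{[k]},Y)=f_k(\cZ_k\cup\{v\})-f_k(\cZ_k)\geq\frac{L_k}{2\rho}.\label{marginal}
\end{align}

\emph{Step 2: Covering the messages of one owner.} Fix $v\in\cS$, and consider the good messages that it owns. If $\cZ_k=\emptyset$, then \eqref{marginal} reads $I(W_k;A_v|Y)\geq L_k/(2\rho)$. By \eqref{packing} with $\mu=1$, the lengths of these messages sum to at most $2\rho d_v$. Direct blocks at $v$ cover them with cost at most $2\rho w_vd_v$.

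If $\cZ_k\neq\emptyset$, let $\cX_k=\cI_{\cZ_k}$. This set contains $k$, since $\cZ_k\subseteq\cR_k$. Given $Y$, the pair $(W_k,A_{\cZ_k}^{[k]})$ is thus a function of $W_{\cX_k}$. Since $k\in\cP_v$, \eqref{marginal} yields
\begin{align}
I(W_{\cX_k};A_v|Y)\geq I(W_k,A_{\cZ_k}^{[k]};A_v^{[k]}|Y)\geq\frac{L_k}{2\rho}.\label{single}
\end{align}
Scan these messages in order of non-increasing length, and \emph{select} $k$ if $\cZ_k$ is disjoint from $\cZ_{k'}$ for every previously selected $k'$. Each message is stored on at most $\rho$ servers, so its index lies in $\cX_k$ for at most $\rho$ selected values of $k$. By \eqref{packing} and \eqref{single},
\begin{align}
\sum_{k\text{ selected}}L_k\leq2\rho^2d_v.\label{selected}
\end{align}
For each selected $k$ and each $u\in\cZ_k$, add the pair block on $\{u,v\}$ with multiplicity $L_k$.

These blocks cover every scanned message $k$. Indeed, there is a selected $k'$, possibly $k$ itself, with $L_{k'}\geq L_k$ and with a server $u\in\cZ_k\cap\cZ_{k'}$, and the block on $\{u,v\}$ serves $k$. By the choice of the owner, each of the pair blocks costs at most $2w_v$. By \eqref{selected}, their total cost is at most $4\rho^2(\rho-1)w_vd_v$.

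Adding the direct and pair blocks of all the owners, we obtain a design that covers every message that is good for $\cS$. Since $2\rho+4\rho^2(\rho-1)\leq4\rho^3$, its cost is at most
\begin{align}
4\rho^3\sum_{v\in\cS}w_vd_v.\label{costS}
\end{align}

\emph{Step 3: Averaging.} Put each server in $\cS$ independently with probability $\eta$, and suppose that $D_k\leq L_k/(4\eta)$. The first condition in \eqref{good} holds with probability at least $\eta^\rho$. The sum in the second condition is independent of this event, and has mean at most $L_k/4$. By Markov's inequality, $k$ is good with probability at least $\eta^\rho/2$.

Now average the multiplicities of the designs over $\cS$, and multiply them by $2\eta^{-\rho}$. The resulting design covers every such $k$. By \eqref{costS} and \eqref{basic}, it costs at most $2\eta^{-\rho}\cdot4\rho^3\eta\,T$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm_upper}]
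We first cover the messages that have only one copy. Fix a server $v$, and let $Y$ consist of $\cQ$ and all the messages $W_j$ with $\cR_j\neq\{v\}$. The answers of the other servers are functions of $Y$. Hence, $I(W_k;A_v|Y)=L_k$ whenever $\cR_k=\{v\}$, and by \eqref{packing} these lengths sum to at most $d_v$. Direct blocks therefore cover all single-copy messages with cost at most $\sum_vw_vd_v\leq T$.

For \eqref{ub_any}, apply Lemma~\ref{lem_star} to all the other messages, with $r=\lceil\sqrt{2P}\rceil$. Since $\sum_kL_k\leq T$, the total cost is at most $(2+2\sqrt{2P})T\leq5\sqrt P\,T$.

For \eqref{ub_rho}, set $\eta=P^{-\frac1{2\rho-1}}$ and $\gamma=P^{\frac{\rho-1}{2\rho-1}}\geq1$, so that $\eta^{1-\rho}=\gamma$ and $\eta P=\gamma^2$. Lemma~\ref{lem_cheap} covers the messages with $D_k\leq L_k/(4\eta)$ at cost at most $8\rho^3\gamma T$. The messages that are still left have at least two copies and satisfy $L_k<4\eta D_k$, so their lengths sum to at most $4\eta T$. Lemma~\ref{lem_star} with $r=\lceil3\gamma\rceil$ covers them at cost at most
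\begin{align}
\left(r+\frac{8\gamma^2}{r}\right)T\leq7\gamma T.
\end{align}
The total cost is at most $(1+8\rho^3\gamma+7\gamma)T\leq9\rho^3\gamma T$, because $\rho^3\geq8$.

In both cases, we apply Lemma~\ref{lem_design} and take the supremum over the given scheme.
\end{Proof}

\section{The Clustered Storage Graph}\label{sec_clu}
We now show that the exponent in \eqref{ub_rho} cannot be improved.

\begin{theorem}[Separation from all linear schemes]\label{thm_lower}
Fix an integer $\rho\geq2$ and $\epsilon>0$. For every sufficiently large $K$, there is a system with $K$ messages and replication $\rho$ such that
\begin{align}
C\geq K^{-\frac{1}{2\rho-1}-\epsilon},\qquad\Clin\leq K^{-\frac{\rho}{2\rho-1}+\epsilon}.\label{separation}
\end{align}
The first bound is achieved with one-bit messages and deterministic queries. The second holds for arbitrary message lengths. If $\rho=2$, the storage graph is a tree.
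\end{theorem}

\begin{remark}
By Theorem~\ref{thm_upper}, each bound in \eqref{separation} is tight for this system up to a factor of $9\rho^3K^{2\epsilon}$.
\end{remark}

We need two facts about index codes. The first is the nesting argument of \cite[Theorem~2.2]{bkl}, in a form that records which functions of the side information are used.

\begin{lemma}\label{lem_nest}
For $i\in[m]$, let $\Gamma_i$ be a graph on $\cV_i$ with an index code of length $b_i$. Let $(W_x)$ be bits indexed by $\cV_1\times\cdots\times\cV_m$. To each prefix $(x_1,\ldots,x_i)$, $0\leq i\leq m$, one can attach a string $E(x_1,\ldots,x_i)$ of $b_{i+1}\cdots b_m$ bits with the following properties.
\begin{enumerate}
\item The string depends only on the bits whose index starts with that prefix.
\item For every $y$, the bit $W_y$ is determined by $E(\emptyset)$ and the strings $E(y_1,\ldots,y_{i-1},z)$ with $i\in[m]$ and $z\sim y_i$.
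\end{enumerate}
\end{lemma}

\begin{Proof}
Set $E(x_1,\ldots,x_m)=W_x$. To obtain $E(x_1,\ldots,x_{i-1})$, apply the code for $\Gamma_i$ to the strings $E(x_1,\ldots,x_{i-1},z)$, $z\in\cV_i$, separately in each bit position. The decoder for $\Gamma_i$ recovers $E(y_1,\ldots,y_i)$ from $E(y_1,\ldots,y_{i-1})$ and the listed strings. Doing this for $i=1,\ldots,m$ gives $W_y$.
\end{Proof}

We say that a matrix $J$, indexed by the vertices of $\Gamma$, \emph{avoids} $\Gamma$ if $J_{x,x}=1$ for all $x$ and $J_{x,y}=0$ whenever $x\sim y$. Building on \cite{fw,alon}, Lubetzky and Stav \cite{ls} construct graphs that have both a short index code and a low-rank avoiding matrix over a prescribed field. We need one graph that works for all fields, so we adapt their construction and take a product over several primes.

\begin{lemma}\label{lem_graph}
For every $\epsilon>0$ and every sufficiently large $t$, there is a graph $\Gamma$ on $t$ vertices that has an index code of length at most $t^\epsilon$ and, over every finite field, an avoiding matrix of rank at most $t^\epsilon$.
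\end{lemma}

\begin{Proof}
Let $p$ be a prime, $s=p^2-1$, and $a\geq2$ an integer. Let $\Gamma_{p,a}$ be the graph on $[a]^s$ in which $x\sim y$ if the Hamming distance $\delta(x,y)$ is a non-zero multiple of $p$.

Let $f$ be a rational polynomial of degree less than $p$ whose values on the integers lie in a subring $\mathbb{A}$ of $\mathbb{Q}$. Newton's formula gives $f(z)=\sum_{i<p}\alpha_i\binom zi$, where the finite differences $\alpha_i$ lie in $\mathbb{A}$. Hence,
\begin{align}
f(\delta(x,y))=\sum_{\cJ\subseteq[s],\,|\cJ|<p}\alpha_{|\cJ|}\,\mathbf{1}\{x_j\neq y_j\text{ for all }j\in\cJ\}.
\end{align}
Each summand, viewed as a matrix, has at most $a^{p-1}$ distinct rows. Thus, the image of the matrix $[f(\delta(x,y))]$ under any ring homomorphism from $\mathbb{A}$ to a field has rank at most $2^sa^{p-1}$. We use this observation twice.

First, take $f(z)=1-z^{p-1}$ and reduce modulo $p$. The resulting matrix has ones on the diagonal, and zeros at distinct non-adjacent pairs. Read the input bits as a vector over $\F_p$, and send, in binary, its inner products with a basis of the row space. Receiver $y$ obtains the inner product with row $y$, and subtracts the terms of its neighbors. This is an index code of length at most $2^sa^{p-1}\lceil\log_2p\rceil$.

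Second, take
\begin{align}
f(z)=\binom{p-1-z/p}{p-1}.
\end{align}
Then $f(0)=1$, and $f$ vanishes at $p,2p,\ldots,(p-1)p$, which are all the non-zero multiples of $p$ in $[s]$. For an integer $z$ and a prime $\ell\neq p$, the number $p-1-z/p$ is an $\ell$-adic integer. A binomial polynomial maps integers to integers, and hence, by continuity, maps $\ell$-adic integers to $\ell$-adic integers. Therefore, $f(z)\in\mathbb{Z}[1/p]$. This ring has a homomorphism to every field whose characteristic is not $p$. Over each such field, we obtain an avoiding matrix of rank at most $2^sa^{p-1}$.

Now fix an integer $m>2/\epsilon$ and distinct primes $p_1,\ldots,p_m\geq m$. Let $s_i=p_i^2-1$ and $a_i=\lceil t^{1/(ms_i)}\rceil$. With constants that do not depend on $t$, the graph $\Gamma_{p_i,a_i}$ has between $t^{1/m}$ and $O(t^{1/m})$ vertices, and the length and rank bounds above are $O(t^{1/m^2})$. Choose any $t$ elements of the product of the $m$ vertex sets. Define $\Gamma$ on them by joining two tuples if they are adjacent in at least one coordinate.

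Apply Lemma~\ref{lem_nest}, with the bits of the omitted tuples set to zero. Every string $E(y_1,\ldots,y_{i-1},z)$ with $z\sim y_i$ can be computed from the bits at the neighbors of $y$. Thus, $E(\emptyset)$ is an index code for $\Gamma$, and its length is $O(t^{1/m})$.

Finally, fix a finite field. At most one $p_i$ equals its characteristic. For that factor, use the identity as the avoiding matrix, and for the other factors, use the matrices constructed above. Their Kronecker product, restricted to the chosen tuples, avoids $\Gamma$ and has rank $O(t^{2/m})$. Both bounds are below $t^\epsilon$ for large $t$, uniformly in the field.
\end{Proof}

Given $\rho$, $\epsilon$ and a large $K$, we set
\begin{align}
\sigma=\rho-1,\qquad t=\big\lceil K^{\frac1{2\rho-1}}\big\rceil,\qquad M=t^{\sigma},\qquad B=Mt=t^\rho,\qquad b=\lfloor t^\epsilon\rfloor.
\end{align}
Let $\Gamma$ be the graph of Lemma~\ref{lem_graph}, and let $\cV$ be its vertex set. We have $K\leq BM$ and $K/(BM)\to1$. For large $K$, we can therefore choose sets $\cX_1,\ldots,\cX_B\subseteq\cV^\sigma$ with
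\begin{align}
\frac M2\leq|\cX_g|\leq M,\qquad\sum_{g=1}^B|\cX_g|=K-(B-1),
\end{align}
and we may assume that $K-M\geq BM/2$.

\begin{definition}[Clustered system]\label{def_clu}
There are $B$ groups, and group $g$ consists of the messages $W_{g,x}$, $x\in\cX_g$. The groups are partitioned into $M$ clusters of $t$ groups each. In addition, there are $B-1$ link messages. The servers are of two kinds.
\begin{enumerate}
\item The center $c_g$ stores all of group $g$. The $g$th link is stored on $c_g$ and $c_{g+1}$. The privacy set of $c_g$ consists of the links that it stores and all the messages of the groups in its cluster.
\item For $i\in[\sigma]$ and $z\in\cV$, the helper $h_{g,i,z}$ stores the messages $W_{g,x}$ with $x_i=z$. Its privacy set consists of all $K$ messages except the $W_{g,y}$ with $y_i\sim z$. Helpers that would store nothing are omitted.
\end{enumerate}
\end{definition}

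Since $z\not\sim z$, every privacy set contains the storage of its server. A group message is stored on one center and $\sigma$ helpers, so the replication is $\rho$. The only purpose of the links is to make the storage connected. For $\rho=2$, the centers form a path and the helpers are leaves, so the storage graph is a tree. The weights of every center $c$ and every helper $h$ satisfy
\begin{align}
\frac B2\leq w_c\leq B+2,\qquad w_h\geq K-M\geq\frac{BM}{2}.\label{weights}
\end{align}

\begin{Proof}[Proof of Theorem~\ref{thm_lower}]
We use the system of Definition~\ref{def_clu}.

\emph{The non-linear scheme.} Let each message be one bit. In each group, form the strings of Lemma~\ref{lem_nest} for $\sigma$ copies of $\Gamma$, with the bits outside $\cX_g$ set to zero. Each string has at most $b^\sigma$ bits. Whenever $\theta$ is in the privacy set of $c_g$, this center returns its links and the string $E(\emptyset)$ of group $g$. If $\theta=(g,y)$, the user also asks each helper $h_{g,i,z}$ with $z\sim y_i$ for the string $E(y_1,\ldots,y_{i-1},z)$. The helper stores all the bits on which this string depends. If the helper was omitted, the string is a known constant. All other queries are null.

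Links are received directly, and group messages are decoded by Lemma~\ref{lem_nest}. Throughout its privacy set, a center receives one fixed query and a helper receives the null query. Hence, the scheme is private. Using $B+2\leq2B$ and $B^2=BMt\leq2Kt$, we get
\begin{align}
T\leq B(B+2)(b^\sigma+2)+K\sigma t\,b^\sigma\leq(12+\sigma)Kt\,b^\sigma,
\end{align}
and therefore
\begin{align}
C\geq\frac1{(12+\sigma)\,t\,b^\sigma}.\label{ach}
\end{align}

\emph{The converse for linear schemes.} Consider a linear scheme over any finite field $\F$, with any message lengths. Let $\cH_g$ be the set of helpers of group $g$, and put
\begin{align}
\Lambda_g=\sum_{x\in\cX_g}L_{g,x},\qquad\Delta_g=d_{c_g}+M\sum_{h\in\cH_g}d_h.
\end{align}
We claim that
\begin{align}
\Lambda_g\leq b^\sigma\Delta_g.\label{claim}
\end{align}

To prove this, we couple the retrievals of the messages in group $g$. Draw a query $q$ from the distribution that $c_g$ sees on its privacy set. For each $y\in\cX_g$, draw a tuple of queries from the distribution of $Q_{[N]}^{[(g,y)]}$ conditioned on the query of $c_g$ being $q$. By \eqref{privacy}, the $y$th tuple has the same distribution as $Q_{[N]}^{[(g,y)]}$.

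Set all the messages outside group $g$ to zero. The answers become linear forms in $\Lambda_g$ symbols, and only the answers of $c_g$ and of the helpers in $\cH_g$ can be non-zero. Let $U$ be the space spanned by
\begin{itemize}
\item the forms returned by $c_g$ for the query $q$, and
\item for each $y\in\cX_g$, the forms returned under the $y$th tuple by those $h\in\cH_g$ that have $(g,y)\in\cP_h$.
\end{itemize}
The entropy of a list of linear forms in uniform symbols is its rank, and setting variables to zero cannot increase the rank. Hence,
\begin{align}
\mathbb{E}[\dim U]\leq\Delta_g.\label{dimU}
\end{align}

By \eqref{decode} and linearity, the $j$th symbol of $W_{g,y}$ lies in the span of the forms returned under the $y$th tuple. We can thus write it as $\phi_{y,j}+\psi_{y,j}$, where $\phi_{y,j}\in U$, and where $\psi_{y,j}$ is a combination of forms returned by helpers $h_{g,i,z}$ with $z\sim y_i$. The form $\psi_{y,j}$ involves only the messages $W_{g,x}$ for which
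\begin{align}
x_i\sim y_i\quad\text{for some }i\in[\sigma].\label{adjacent}
\end{align}
Let $\Phi$ be the $\Lambda_g\times\Lambda_g$ matrix whose row $(y,j)$ is the coefficient vector of $\phi_{y,j}$. Its rank is at most $\dim U$. It agrees with the identity matrix at every position $((y,j),(x,j'))$ for which \eqref{adjacent} fails, and this includes the diagonal.

Let $J$ be a matrix over $\F$ of rank at most $b$ that avoids $\Gamma$, and define
\begin{align}
\widetilde J_{(y,j),(x,j')}=\prod_{i=1}^\sigma J_{y_i,x_i}.
\end{align}
This matrix arises from $J^{\otimes\sigma}$ by deleting and repeating rows and columns, so its rank is at most $b^\sigma$. It has ones on the diagonal, and vanishes wherever \eqref{adjacent} holds. Consequently, the entrywise product of $\Phi$ and $\widetilde J$ is the identity matrix. As in the rank argument of \cite{haemers,ls}, this product is a submatrix of $\Phi\otimes\widetilde J$, and so $\Lambda_g\leq b^\sigma\dim U$. Taking expectations and using \eqref{dimU} proves \eqref{claim}.

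By \eqref{basic}, the $g$th link has length at most $d_{c_g}+d_{c_{g+1}}$. Together with \eqref{claim}, this gives $\sum_kL_k\leq3b^\sigma\sum_g\Delta_g$. On the other hand, \eqref{basic} and \eqref{weights} give $T\geq\frac B2\sum_g\Delta_g$. Therefore,
\begin{align}
\Clin\leq\frac{6\,b^\sigma}{t^\rho}.\label{conv}
\end{align}
Since $t=(1+o(1))K^{\frac1{2\rho-1}}$ and $b^\sigma=O(K^{\epsilon/2})$, the bounds \eqref{ach} and \eqref{conv} imply \eqref{separation} for large $K$.
\end{Proof}

\begin{remark}
The non-linear answers are compositions of linear maps over different prime fields, with the output of each map rewritten in binary before the next is applied. Higher replication widens the gap because a helper can then compress many messages into one short string. A group of about $t^{\rho-1}$ messages needs only $O(t)$ helpers per retrieval.
\end{remark}

Our last result shows that, for $\rho=2$, the separation disappears if the storage is kept and the privacy pattern is moved to either extreme. Its GPIR part rests on the square-root behavior of stars found in \cite{sadeh}, and we include the short argument.

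\begin{theorem}[The same tree under local and full privacy]\label{thm_ends}
Consider the storage tree of Definition~\ref{def_clu} for $\rho=2$, with equal message lengths. Its LPIR capacity is $\Theta(1)$, and its GPIR capacity is $\Theta(K^{-5/6})$. Both orders are achieved by linear schemes over every finite field.
\end{theorem}

\begin{Proof}
There are $B=t^2$ centers, each with between $t/2$ and $t$ leaves, and $K\leq t^3\leq2K$.

Under local privacy, serve each group message by a direct block at its leaf, and each link by a direct block at a center. The cost is at most $K+t^2(t+2)\leq5K$. The rate is thus at least $\frac15$, and no rate exceeds $1$.

Under full privacy, serve each group by a star block with $\lceil\sqrt t\rceil$ colors, and each link by a direct block. The cost is $O(Kt^{5/2})$, which gives the rate $\Omega(t^{-5/2})$. For the converse, let $L$ be the message length and fix a center $c_g$. Let $\cJ$ consist of its $j=\lceil\sqrt t\rceil$ leaves with the smallest values of $d_h$. Let $Y$ consist of $\cQ$ and all the messages that are not stored on these leaves. Each message $k$ stored on one of them satisfies $L\leq I(W_k;A_{c_g}|Y)+\sum_{h\in\cJ}d_h$. Summing over these $j$ messages and using \eqref{packing}, we get
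\begin{align}
jL\leq d_{c_g}+j\sum_{h\in\cJ}d_h\leq d_{c_g}+\frac{2j^2}{t}\sum_{h\in\cH_g}d_h\leq8\Big(d_{c_g}+\sum_{h\in\cH_g}d_h\Big).
\end{align}
Summing over $g$ gives $D_k=\sum_nd_n\geq t^{5/2}L/8$ for every $k$.
\end{Proof}

Table~\ref{tab_tree} compares the three privacy patterns on this tree.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & local privacy & Definition~\ref{def_clu} & full privacy\\ \hline
$C$ & $\Theta(1)$ & $\geq K^{-1/3-\epsilon}$ & $\Theta(K^{-5/6})$\\ \hline
$\Clin$ & $\Theta(1)$ & $\leq K^{-2/3+\epsilon}$ & $\Theta(K^{-5/6})$\\ \hline
\end{tabular}
\caption{One storage tree under three privacy patterns, with equal message lengths.}
\label{tab_tree}
\end{table}

\section{Conclusion and Future Work}\label{sec_conc}
We found the exponent of the worst-case loss of linear schemes in single-round, zero-error PIR with arbitrary privacy requirements. It is $\frac{\rho-1}{2\rho-1}$ for replication at most a fixed $\rho\geq2$, and $\frac12$ for unrestricted replication. This bears on the search for a general converse technique, which is posed as an open problem in \cite{nmu}. An argument that assumes linear answers can underestimate the capacity by a polynomial factor, even on a tree, and Theorem~\ref{thm_upper} limits the size of that error.

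Several questions remain. We have not determined the factor hidden in the $o(1)$ term, or the behavior of $\Psi_\rho(K)$ beyond its exponent when $\rho$ grows with $K$. Our construction needs a large $K$, and it would be useful to know the smallest system with $C>\Clin$. It also uses privacy sets of very different sizes, and the exponent may be smaller when all of them have the same size. Finally, our building blocks are private only against individual servers, so colluding servers would require a different upper bound argument.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{Jour. of the ACM}, 45(6):965--981, 1998.

\bibitem{sunjafar} H.~Sun and S.~Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{raviv} N.~Raviv, I.~Tamo, and E.~Yaakobi. Private information retrieval in graph-based replication systems. \emph{IEEE Trans. Info. Theory}, 66(6):3590--3602, 2020.

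\bibitem{banawan} K.~Banawan and S.~Ulukus. Private information retrieval from non-replicated databases. In \emph{IEEE ISIT}, 2019.

\bibitem{sadeh} B.~Sadeh, Y.~Gu, and I.~Tamo. Bounds on the capacity of private information retrieval over graphs. \emph{IEEE Trans. Info. Foren. Security}, 18:261--273, 2023.

\bibitem{lpir} S.~Meel, M.~Nomeir, and S.~Ulukus. Local private information retrieval for graph-based replicated systems. arXiv:2608.31150, 2026.

\bibitem{nmu} M.~Nomeir, S.~Meel, and S.~Ulukus. Private information retrieval with arbitrary privacy requirements: Introduction and capacity results. arXiv:2609.15875, 2026.

\bibitem{ge} G.~Ge, H.~Wang, Z.~Xu, and Y.~Zhang. Private information retrieval over graphs. arXiv:2509.26512, 2025.

\bibitem{multiround} H.~Sun and S.~Jafar. Multiround private information retrieval: Capacity and storage overhead. \emph{IEEE Trans. Info. Theory}, 64(8), 2018.

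\bibitem{tiansunchen} C.~Tian, H.~Sun, and J.~Chen. A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems. In \emph{IEEE ISIT}, 2018.

\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger. Insufficiency of linear coding in network information flow. \emph{IEEE Trans. Info. Theory}, 51(8), 2005.

\bibitem{bbjk} Z.~Bar-Yossef, Y.~Birk, T.~S.~Jayram, and T.~Kol. Index coding with side information. \emph{IEEE Trans. Info. Theory}, 57(3), 2011.

\bibitem{ls} E.~Lubetzky and U.~Stav. Nonlinear index coding outperforming the linear optimum. \emph{IEEE Trans. Info. Theory}, 55(8), 2009. arXiv:0806.1919.

\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Lexicographic products and the power of non-linear network coding. In \emph{IEEE FOCS}, 2011. arXiv:1108.2489.

\bibitem{kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson. Private information retrieval with side information. \emph{IEEE Trans. Info. Theory}, 66(4), 2020.

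\bibitem{ldic} L.~Natarajan, P.~Krishnan, V.~Lalitha, and H.~Dau. Locally decodable index codes. \emph{IEEE Trans. Info. Theory}, 66(12), 2020.

\bibitem{fw} P.~Frankl and R.~M.~Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1(4), 1981.

\bibitem{alon} N.~Alon. The Shannon capacity of a union. \emph{Combinatorica}, 18(3), 1998.

\bibitem{shearer} F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43(1), 1986.

\bibitem{shanbhag} V.~Shanbhag and P.~Krishnan. Private information retrieval for graph-based replication with minimal subpacketization. arXiv:2601.09957, 2026.

\bibitem{haemers} W.~Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Trans. Info. Theory}, 25(2), 1979.
\end{thebibliography}
\end{document}
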